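\documentclass[]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[fleqn]{amsmath}
\usepackage{amsthm,amssymb,dsfont}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\ind}[1]{\mathds{1}\{#1\}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\Mean}{E}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{On Optimal Group Testing with Pools of Size at Most Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Pairwise Testing Algorithm (PTA) of Yao and Hwang never pools more than two items, which makes it attractive when larger pools suffer from dilution. We ask whether it is the best algorithm with this property. For $n$ independent items, each defective with probability $p$, and perfect tests, we determine the least expected number of tests needed to classify all items with pools of size at most two. The answer is accurate to within one test for every $n$ and $p$, and the minimum is taken over all adaptive algorithms, nested or not.

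PTA attains the optimal number of tests per item, as $n\to\infty$, exactly when $\frac{5-\sqrt{17}}{4}\le p\le\frac{3-\sqrt5}{2}$. For smaller $p$, the optimum is attained by a non-nested algorithm that keeps a stack of items, and we find the distribution of its number of tests. We also solve the problem, to within the price of one individual test, when a pooled test has any price higher than that of an individual one.
\end{abstract}

\section{Introduction}\label{s:intro}

In \emph{Group Testing} (GT), one looks for the defective members of a set of items by testing pools. A pool tests negative if all its members are good, and positive otherwise. A single negative result can thus replace several individual tests. The method goes back to Dorfman \cite{dorfman}, and its theory and applications are surveyed in \cite{survey}. We work throughout in the binomial model, which rests on the following assumptions.
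\begin{itemize}
\item[] \underline{A1}: the $n$ items are defective independently, with a known common probability $p\in(0,1)$.
\item[] \underline{A2}: tests make no errors, and each pool may be chosen in the light of all earlier results.
\item[] \underline{A3}: testing continues until the results determine the status of every item.
\end{itemize}

Little is known about algorithms minimizing the expected number of tests in this model. In 1960, Ungar \cite{ungar} showed that individual testing cannot be improved upon when $p\ge\frac{3-\sqrt5}{2}$. Below this point, optimality results mostly concern the \emph{nested} algorithms of Sobel and Groll \cite{sobelgroll}, which search inside a positive pool until they find a defective. In 1990, Yao and Hwang \cite{yaohwang} found the range of $p$ in which their Pairwise Testing Algorithm (PTA) is the best nested algorithm for all $n$. In 2016, Zaman and Pippenger \cite{zaman} obtained the limiting number of tests per item of the best nested algorithm for every $p$ (see also \cite{aldridge_rates}). In 2025, Malinovsky and Skorniakov \cite{malskor} extended the optimality of PTA to unequal probabilities, within the class of order-preserving nested algorithms.

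The present work starts from the paper of Čižikovienė and Skorniakov \cite{source}, who described the distribution of the number of tests made by PTA. Among the merits of PTA, they point out that pools of two items give little room for dilution. For a laboratory that chooses PTA on this ground, however, the relevant competitors are not the nested algorithms. They are the algorithms that never pool more than two items, and these may overlap their pairs in any way. We call them \emph{pairwise algorithms} and ask which of them is optimal.

Restrictions on the pool size have been studied in other settings. Gebhard et al.\ \cite{gebhard} treat a vanishing proportion of defectives, where adaptive testing with pairs needs $(1+o(1))n/2$ tests. Cariolaro, Shen and Zhang \cite{cariolaro} study the worst case for pools of a fixed size, and Eppstein, Goodrich and Hirschberg \cite{eppstein} study the number of rounds of pair tests. None of these works determines the optimal mean at a fixed $p$.

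We find this mean to within one test, for every $n$ and $p$. Three algorithms suffice: individual testing, PTA, and a non-nested algorithm that takes over from PTA at $p=\frac{5-\sqrt{17}}{4}$. The same three suffice when a pooled test costs more than an individual one. The main point is the lower bound, which holds for every pairwise algorithm. For the third algorithm, we also obtain the moment generating function, a strong law of large numbers (SLLN) and a central limit theorem (CLT).

Section \ref{s:results} describes the algorithms and states the results. Section \ref{s:discussion} comments on them. All proofs are collected in the appendix.

\section{Results}\label{s:results}

Put $q=1-p$. PTA can be described as follows.
{\itshape
\begin{itemize}
\item[(i)] While at least two items are unclassified, test two of them together. If the result is positive, test the first one alone. If it is good, the second is defective. If it is defective, the second goes back among the unclassified items.
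\item[(ii)] If a single item is left, test it.
\end{itemize}}
\noindent For comparison, we recall what is known about PTA in the nested class. This result is not used in our proofs.

\begin{thm}[\cite{yaohwang}, Theorem 1]\label{t:yh}
PTA minimizes the expected number of tests among nested algorithms, simultaneously for all $n$, exactly when $1-\frac{\sqrt2}{2}\le p\le\frac{3-\sqrt5}{2}$.
\end{thm}

The competitor of PTA will be the \emph{Stack Testing Algorithm} (STA). It takes the items one at a time and keeps the unresolved ones in a stack, which is initially empty.
{\itshape
\begin{itemize}
\item[(i)] If the stack is empty, put the new item on it without a test.
\item[(ii)] Otherwise, test the new item together with the top one. If the result is positive, put the new item on top. If it is negative, declare both good and remove the top item; then declare the item that lay beneath it, if any, defective and remove it too.
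\item[(iii)] When no new items remain, test the top item alone and remove it. If it is good, declare the item beneath it, if any, defective and remove it too. Repeat until the stack is empty.
\end{itemize}}
\noindent Any two neighbours in the stack have tested positive together, so all declarations are correct. STA is not nested, since it pools a member of a positive pair with an untested item. Mixing of this kind is an old device; see Sobel \cite{sobel}.

Let an individual test cost $1$ and a test of a pair cost $\theta\ge1$. An algorithm making $I$ individual tests and $J$ pair tests has total cost $C=I+\theta J$ and uses $T=I+J$ tests. Algorithms may be randomized. Put
\begin{gather}
c=c(p,\theta)=\min\left\{1,\ \ p+\frac{\theta}{1+q},\ \ \frac{\theta(1+p)}{2q}\right\},\label{e:c}\\
\theta_1=\frac{2q(1+q)}{2+q},\qquad \theta_2=q(1+q),\nonumber\\
p_1=\frac{5-\sqrt{17}}{4}\approx0.2192,\qquad p_2=\frac{3-\sqrt5}{2}\approx0.3820.\nonumber
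\end{gather}
Note that $\theta_1<\theta_2$, and that $\theta_i\ge1$ if and only if $p\le p_i$. Our main result is the following.

\begin{thm}\label{t:main}
Let $p\in(0,1)$, $\theta\ge1$ and $n\ge1$. Every pairwise algorithm satisfies
\begin{equation}\label{e:lower}
\Mean C\ge nc.
\end{equation}
This bound is attained up to an additive term smaller than $1$. More precisely:
\begin{itemize}
\item[(a)] if $\theta\ge\theta_2$, then $c=1$, and individual testing has $C=nc$;
\item[(b)] if $\theta_1\le\theta\le\theta_2$, then $c=p+\frac{\theta}{1+q}$, and PTA has $\Mean C\le nc+1-c$;
\item[(c)] if $\theta\le\theta_1$, then $c=\frac{\theta(1+p)}{2q}$, and STA has $\Mean C\le nc+\frac{1-2p}{2(1-3p)}$.
\end{itemize}
\end{thm}

\noindent The case $\theta=1$ answers the question asked in the Introduction.

\begin{cor}\label{c:tests}
The least value of $\Mean T$ over all pairwise algorithms lies in the interval $[nc,nc+1)$, where
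\[
c=\begin{cases}
\dfrac{1+p}{2q}, & 0<p\le p_1,\\[8pt]
\dfrac{2-q^2}{1+q}, & p_1\le p\le p_2,\\[8pt]
1, & p_2\le p<1.
\end{cases}
\]
If $p\in[p_1,p_2]$, the mean of PTA exceeds this least value by less than $0.22$ for every $n$. For any other $p$, the excess grows linearly in $n$.
\end{cor}

\noindent Other values of $\theta$ give information even when all tests cost the same. Below $p_1$, an asymptotically optimal algorithm can make only $o(n)$ individual tests on average.

\begin{cor}\label{c:individual}
If $p<p_1$, then $\theta_1>1$, and every pairwise algorithm satisfies
\[
\Mean T\ge n\frac{1+p}{2q}+\left(1-\frac1{\theta_1}\right)\Mean I.
\]
\end{cor}

We turn to the distribution of the number $T_n$ of tests made by STA on $n$ items, with $T_0=0$. The corresponding results for PTA are in \cite{source}.

\begin{prop}\label{p:mgf}
Let $p\in(0,1)$, $\lambda\in\mathbb{R}$ and $x=\e^\lambda$. Let $\psi$ be the power series in $z$ determined by $\psi=zx(1+pq^2\psi^3)$. Then
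\begin{equation}\label{e:mgf}
\sum_{n\ge0}z^n\Mean\e^{\lambda T_n}
=\frac{1}{1-q^2z\psi(1+p\psi)}\left(1+\frac{\psi(1+pq\psi)}{1-px\psi(1+q\psi)}\right).
\end{equation}
\end{prop}

\begin{cor}\label{c:limits}
Let $p<1/3$, and let $T_n$ refer to the first $n$ members of one infinite sequence of items. Then, as $n\to\infty$:
\begin{itemize}
\item[] \underline{SLLN}: $\frac{T_n}{n}\xrightarrow{a.s.}\frac{1+p}{2q}$.
\item[] \underline{CLT}: $\sqrt n\left(\frac{T_n}{n}-\frac{1+p}{2q}\right)\xrightarrow{d}N\left(0,\frac{p(5+3p)}{4q^2}\right)$.
\end{itemize}
\end{cor}

\section{Discussion}\label{s:discussion}

We add several comments on the meaning and the limits of these results.
\begin{itemize}
\item Theorems \ref{t:yh} and \ref{t:main} compare PTA with different classes. The first allows large pools but requires nesting, and its interval starts at $p\approx0.293$. The second allows arbitrary overlaps but only pairs, and for $\theta=1$ its interval starts at $p\approx0.219$.

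\item Theorem \ref{t:main} limits what any ingenuity in overlapping pairs can gain. For example, at $p=0.1$ PTA uses about $0.626$ tests per item, and the best possible figure is about $0.611$. Moreover, $\theta_1<4/3$ for all $p$. Hence, if a pooled test costs at least $4/3$ individual ones, the better of PTA and individual testing is optimal to within one unit of cost at every $p$.

\item It is argued in \cite{source} that the variance should help to choose between algorithms with similar means. Such a choice arises among the optimal algorithms themselves. At $p=p_1$, both PTA and STA use about $0.781$ tests per item. The variance in the CLT for PTA is $pq(q^3+3q^2+5q+4)/(1+q)^3\approx0.309$ by \cite{source}, whereas for STA it is about $0.509$. Slightly below $p_1$, one may therefore still prefer PTA.

\item We do not identify an exactly optimal algorithm for each $n$, and PTA is not exactly optimal on all of $[p_1,p_2]$. For $n=3$ its mean is $2+p(3-q^2)$. Suppose instead that one tests $\{1,2\}$, $\{1,3\}$, $\{2,3\}$ in turn, stopping at the first negative result, and then tests one at a time the items whose status is still undetermined. This has mean $2+p(4+q-4q^2)$, which is smaller when $p<\frac{5-\sqrt{13}}{6}\approx0.232$. We leave open whether PTA is exactly optimal among pairwise algorithms, for all $n$, from this point up to $p_2$.
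\end{itemize}

\appendix
\section{Proofs}

The proof of the lower bound uses a potential function. Recording positive pools as a (hyper)graph is standard; see, e.g., \cite{scheidweiler}. Comparing status vectors that differ in one or two items goes back to Ungar \cite{ungar}. Vertices without good neighbours play the role of the disguised items of \cite{aldridge_individual}. Our potential also gives weight to vertices with exactly one good neighbour, with a correction for triangles.

\medskip\noindent\emph{Proof of Theorem \ref{t:main}. \underline{Step 1: constants.}}
The second entry in \eqref{e:c} is at most the first if and only if $\theta\le\theta_2$. Also,
\begin{equation}\label{e:difference}
p+\frac{\theta}{1+q}-\frac{\theta(1+p)}{2q}=p\left(1-\frac{\theta}{\theta_1}\right).
\end{equation}
This gives the values of $c$ stated in (a)--(c). Put
\[
\delta=0\ \text{ in (a)},\qquad \delta=1-\frac{\theta}{\theta_2}\ \text{ in (b)},\qquad \delta=\frac{\theta}{q}-1\ \text{ in (c)}.
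\]
In all cases $0\le\delta\le\frac{q}{2+q}$, the upper value being taken at $\theta=\theta_1$. In particular,
\begin{equation}\label{e:small}
\delta\le q/p,\qquad 3\delta\le1\le\theta.
\end{equation}
We also have
\begin{equation}\label{e:constraints}
c+q\delta\le1,\qquad q(1+\delta)\le\theta,\qquad 2qc-pq(1+\delta)\le\theta.
\end{equation}
Indeed, in (a) these read $1\le1$, $q\le\theta$ and $\theta_2\le\theta$. In (b) the first and third are equalities, and the second is equivalent to $\theta\ge\theta_1$. In (c) the second and third are equalities, and the first is equivalent to $\theta\le\theta_1$.

\smallskip\emph{\underline{Step 2: the state of an algorithm.}}
At any moment, call an item \emph{classified} if it has been in a negative test, or if it has been in a positive test whose other member, if any, has been in a negative test. Items of the first kind are good and those of the second kind are defective. Let $H$ be the graph on the unclassified items whose edges are the pairs that have tested positive. Write $N(u)$ for the set of neighbours of $u$, and $N[u]=N(u)\cup\{u\}$.

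A status vector agrees with the results so far if and only if it is correct on the classified items and the set $S$ of good vertices of $H$ is independent. Consequently, given these results and the internal randomness of the algorithm, $S$ is a random independent set of $H$ with probabilities proportional to $r^{|S|}$, where $r=q/p$. If $H$ has a vertex, there are at least two such sets. So the algorithm can stop only when $H$ has no vertices.

Two kinds of test need to be considered.
\begin{itemize}
\item A test of one vertex $u$ replaces $H$ by $H-u$ if it is positive, and by $H-N[u]$ if it is negative.
\item A test of two non-adjacent vertices $u,v$ adds the edge $uv$ if it is positive, and deletes $N[u]\cup N[v]$ if it is negative.
\end{itemize}
Any other test either has a known result and leaves $H$ unchanged, or pools a vertex with a known good item. The latter acts as a test of the first kind at the price $\theta\ge1$.

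\smallskip\emph{\underline{Step 3: the potential.}}
In Steps 3--5 the graph $H$ is fixed, and $\Prob$ and $\Mean$ refer to the law of $S$ just described. Let $k(u)=|N(u)\cap S|$. Every good vertex has $k(u)=0$. If $k(u)=1$, we call the unique good neighbour of $u$ its \emph{witness}; no other vertices have a witness. A vertex with a witness is \emph{crowded} if one of its neighbours has the same witness, and \emph{lone} otherwise. Put $a=(1+\delta)/2$ and
\begin{equation}\label{e:weight}
\omega(u)=\begin{cases}
c,& k(u)=0,\\
a,& k(u)=1\text{ and $u$ is lone},\\
1/2,& k(u)=1\text{ and $u$ is crowded},\\
0,& k(u)\ge2,
\end{cases}
\qquad W(H,S)=\sum_{u}\omega(u).
\end{equation}
Let $\Delta$ be the value of $W$ before a test minus its value after the test. We shall show that $\Mean\Delta$ is at most the price of the test.

Suppose that a test deletes a set $R$ of vertices. By Step 2, every good vertex of $R$ has all its neighbours in $R$. Each remaining vertex therefore keeps its value of $k$ and its witness, and a lone vertex stays lone. No remaining weight decreases, and so
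\begin{equation}\label{e:deletion}
\Delta\le\sum_{w\in R}\omega(w).
\end{equation}

\smallskip\emph{\underline{Step 4: a test of one vertex $u$.}}
Condition on $S\setminus N[u]$. Let $F$ be the set of neighbours of $u$ that have no good neighbour outside $N[u]$. Put $f=|F|$, and let $h$ be the number of vertices of $F$ with no neighbour in $F$. The set $A=S\cap N[u]$ is either $\{u\}$ or an independent subset of $F$, and its conditional probabilities are proportional to $r^{|A|}$. We apply \eqref{e:deletion} in each case.
\begin{itemize}
\item If $A=\varnothing$, then $\Delta-1\le c-1$.
\item If $A=\{u\}$, the vertices with witness $u$ are those of $F$, and exactly $h$ of them are lone. The other neighbours of $u$ have weight $0$. Thus $\Delta-1\le c-1+(f+\delta h)/2$.
\item If $A=\{w\}$ with $w\in F$, then $w$ is the witness of $u$. It is also the witness of each of its neighbours in $F$, so $u$ is crowded whenever such a neighbour exists. The sum of $\Delta-1$ over these $f$ cases is therefore at most $(f+\delta h)/2-f$.
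\item If $|A|\ge2$, then $\Delta-1\le-1$. At least $\binom h2$ of these sets have size two.
\end{itemize}
The first inequality in \eqref{e:constraints} gives $(1+r)(c-1)=(c-1)/p\le-r\delta$. Hence
\[
\sum_A r^{|A|}(\Delta-1)\le(1+r)(c-1)+r\delta h-r^2\binom h2
\le r(h-1)\left(\delta-\frac{rh}{2}\right).
\]
The last expression equals $-r\delta$ for $h=0$ and vanishes for $h=1$. For $h\ge2$ it is non-positive by \eqref{e:small}. Thus $\Mean\Delta\le1$.

\smallskip\emph{\underline{Step 5: a test of non-adjacent vertices $u,v$.}}
Put
\[
\rho_{ij}=\Prob\bigl(k(u)=i,\ k(v)=j\bigr),\qquad
\rho_*=\Prob(u\text{ and }v\text{ have the same witness}).
\]
Since $\rho_*\le\rho_{11}$, we have $\rho_{00}+\rho_{10}+\rho_{01}+\rho_*\le1$. The numbers $k(u)$ and $k(v)$ depend only on $S\setminus\{u,v\}$. Given this set, $u$ and $v$ have independent statuses. Each is good with probability $q$ if its value of $k$ is zero, and is defective otherwise.

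We need two identities. First, let $m(u)$ be the number of vertices with witness $u$. Consider the pairs $(S,w)$ in which $u,v\in S$ and $w$ has witness $u$. The exchange $(S,w)\mapsto(S\setminus\{u\})\cup\{w\}$ maps them bijectively onto the independent sets that contain $v$ and have $k(u)=1$. In the inverse map, $w$ is recovered as the witness of $u$. The exchange preserves $|S|$, so
\begin{equation}\label{e:swap}
\Mean\bigl[m(u)\ind{u,v\in S}\bigr]=\Prob\bigl(k(u)=1,\ v\in S\bigr)=q\rho_{10}.
\end{equation}

Second, let $Q$ be the set of common neighbours of $u$ and $v$ that have no good neighbour outside $\{u,v\}$. It depends only on $S\setminus\{u,v\}$. Consider the pairs $(S,w)$ in which $u,v\notin S$, $k(u)=k(v)=0$ and $w\in Q$. The map $(S,w)\mapsto S\cup\{w\}$ takes them bijectively onto the independent sets in which $u$ and $v$ have the same witness. It multiplies probabilities by $r$. Since $rp^2=pq$, this gives
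\begin{equation}\label{e:triangle}
pq\,\Mean\bigl[|Q|\ind{k(u)=k(v)=0}\bigr]=\rho_*.
\end{equation}

We now split $\Mean\Delta$ according to the statuses of $u$ and $v$.
\begin{itemize}
\item \emph{Both are good.} By \eqref{e:deletion}, $\Delta\le2c+a(m(u)+m(v))$. By \eqref{e:swap} and its symmetric version, the contribution to $\Mean\Delta$ is at most
\[
2cq^2\rho_{00}+aq(\rho_{10}+\rho_{01}).
\]

\item \emph{Only $v$ is good.} The edge $uv$ is added, $k(u)$ grows by one, and no other value of $k$ changes.

If $k(u)\ge1$ before the test, then $u$ has no witness afterwards and no vertex becomes crowded. So $\Delta\le a\ind{k(u)=1}$.

If $k(u)=0$ before the test, then $u$ acquires the witness $v$. Its neighbours with the same witness are exactly the vertices of $Q$. When $Q=\varnothing$, we get $\Delta=c-a$. Otherwise $u$ is crowded, and the only other vertices that can become crowded are those of $Q$, so $\Delta\le c-a+\frac\delta2(1+|Q|)$. In either case $\Delta\le c-a+\delta|Q|$.

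By \eqref{e:triangle}, the contribution to $\Mean\Delta$ is at most
\[
aq\rho_{10}+pq(c-a)\rho_{00}+\delta\rho_*.
\]

\item \emph{Only $u$ is good.} The same bound holds with $\rho_{01}$ in place of $\rho_{10}$.

\item \emph{Both are defective.} The edge $uv$ is added and no value of $k$ changes. Only $u$ and $v$ can become crowded, and only if they have the same witness. The contribution is at most $\delta\rho_*$.
\end{itemize}
Adding the four bounds and using \eqref{e:small} and \eqref{e:constraints}, we obtain
\[
\Mean\Delta\le\bigl(2qc-pq(1+\delta)\bigr)\rho_{00}+q(1+\delta)(\rho_{10}+\rho_{01})+3\delta\rho_*\le\theta.
\]

\smallskip\emph{\underline{Step 6: the lower bound.}}
We may assume that $\Mean C<\infty$, so that $T<\infty$ almost surely. Let $W_t$ be the potential after $\min(t,T)$ tests. The initial graph has no edges and the final one has no vertices. Thus $W_0=nc$, and $W_t=0$ for $t\ge T$. By Steps 2, 4 and 5, the conditional mean decrease of the potential at each test is at most the price of that test. Therefore $nc-\Mean W_t\le\Mean C$ for every $t$. Since $0\le W_t\le n$, letting $t\to\infty$ yields \eqref{e:lower}.

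\smallskip\emph{\underline{Step 7: the cost of PTA.}}
Part (a) is immediate. For (b), let $e_n$ be the expected cost of PTA. One application of its rule (i) costs $\theta+1-q^2$ on average. It classifies one item with probability $p$ and two with probability $q$, and leaves the remaining items with their original distribution. Hence $e_0=0$, $e_1=1$ and
\[
e_n=\theta+1-q^2+pe_{n-1}+qe_{n-2},\qquad n\ge2.
\]
With $b=p+\theta/(1+q)$, the solution is
\begin{equation}\label{e:pta}
e_n=nb+(1-b)\frac{1-(-q)^n}{1+q}.
\end{equation}
For $\theta=1$, this is the formula of \cite{yaohwang,source}. The fraction in \eqref{e:pta} lies in $[0,1]$, and in case (b) we have $b=c\le1$. This proves (b).

\smallskip\emph{\underline{Step 8: the cost of STA.}}
Let $X_i$ be the indicator that the $i$th item is defective, and put $B=X_1+\dots+X_n$. Let $I_0$ and $I_1$ be the numbers of negative and positive individual tests. We count the pair tests whose new item is good.

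The negative ones number $(n-B-I_0)/2$. Each positive one puts a good item directly on a defective one. That good item can leave the stack only from the top, through a negative test, and the item beneath it is then declared defective by inference. Every inferred defective arises in this way exactly once. So the positive ones number $B-I_1$.

Whether item $i$ is tested on arrival depends only on $X_1,\dots,X_{i-1}$. The tests just counted therefore have mean number $q\Mean J$, which gives
\[
q\Mean J=\frac{qn-\Mean I_0}{2}+pn-\Mean I_1.
\]
In case (c), using $\theta\ge1$, we deduce that
\begin{equation}\label{e:sta}
\Mean C=nc+\left(1-\frac{\theta}{2q}\right)\Mean I_0+\left(1-\frac\theta q\right)\Mean I_1
\le nc+\frac{1-2p}{2q}\Mean I_0.
\end{equation}

It remains to bound $I_0$, which is the number of good items in the stack when rule (iii) starts. Suppose that a good item $i$ is in the stack after item $t$ has been processed, with $d$ defective and $g$ good items above it. Every negative test since its arrival has disposed of two good items and one defective, all later than $i$. Hence
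\[
\sum_{j=i+1}^t(3X_j-1)=2d-g.
\]
No two good items are neighbours in the stack, so $g\le d$. The sum is thus non-negative, and it is zero exactly when $i$ is on top. Item $i$ is removed by rule (ii) exactly when it is on top and a good item arrives, that is, when the sum first reaches $-1$.

Let $\tau$ be the first passage time to $-1$ of a random walk from $0$ with steps distributed as $3X_1-1$. For $p<1/3$, Wald's identities give
\begin{equation}\label{e:tau}
\Mean\tau=\frac1{1-3p},\qquad \Var\tau=\frac{9pq}{(1-3p)^3}.
\end{equation}
In case (c), $\theta_1\ge\theta\ge1$ forces $p\le p_1<1/4$. Therefore
\[
\Mean I_0\le\sum_{i=1}^nq\Prob(\tau>n-i)\le q\Mean\tau=\frac{q}{1-3p}.
\]
Together with \eqref{e:sta}, this proves (c). The additive term there is smaller than $1$ because $p<1/4$. $\qed$

\medskip\noindent\emph{Proof of Corollary \ref{c:tests}.}
The first claim is Theorem \ref{t:main} with $\theta=1$. The slope $b=p+1/(2-p)$ in \eqref{e:pta} increases with $p$ and equals $1-p_1$ at $p=p_1$. So on $[p_1,p_2]$ the excess in (b) is at most $p_1<0.22$. Outside this interval, Step 1 shows that $b>c$, and \eqref{e:pta} gives a linear excess. $\qed$

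\medskip\noindent\emph{Proof of Corollary \ref{c:individual}.}
Write $T=(I+\theta_1J)/\theta_1+(1-1/\theta_1)I$ and apply \eqref{e:lower} with $\theta=\theta_1$. $\qed$

\medskip\noindent\emph{Proof of Proposition \ref{p:mgf}. \underline{Step 1: neutral words.}}
Write the statuses of consecutive new items as a word, with $0$ for good and $1$ for defective. Suppose that item $i$ is on top of the stack. Call a word \emph{neutral} if, after the word has been processed, $i$ is still in the stack and is again on top.

A non-empty neutral word cannot start with $0$. Indeed, a good new item either removes $i$ at once, or is put on $i$ and takes $i$ with it when it leaves. So the first item is defective. It leaves only when a good item lying directly on it is tested with a good new item. The word therefore has a unique form $1w_10w_20w_3$ with $w_1,w_2,w_3$ neutral. Conversely, every word of this form is neutral. By induction on the length, neutrality depends neither on $i$ nor on the rest of the stack.

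Give each word its probability as a weight, and mark letters by $z$ and tests by $x$. Each letter of a neutral word costs one test, so the generating function $D$ of these words satisfies $D=1+pq^2(zx)^3D^3$. Thus $\psi=zxD$.

\smallskip\emph{\underline{Step 2: cycles and the final stack.}}
Cut the input at the moments when the stack is empty. A complete piece, which we call a \emph{cycle}, has the form $0w_10$ or $1w_10w_20$ with $w_1,w_2$ neutral. Its first letter costs no test. The generating function of cycles is therefore
\begin{equation}\label{e:cycle}
qz\cdot q\psi+pz\cdot(q\psi)^2=q^2z\psi(1+p\psi).
\end{equation}

The part of the input after the last complete cycle is either empty or has a unique form $y_1w_1\cdots y_\ell w_\ell$. Here the $w_j$ are neutral, and $y_1\cdots y_\ell$ lists the statuses in the stack, from the bottom, when rule (iii) starts. The possible stack words are those without two consecutive zeros. Each factors uniquely into an optional initial $0$ followed by blocks $1$ and $10$, and rule (iii) spends one test on each factor. Since $y_1$ costs no test on arrival, this part has generating function
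\[
1+\frac1x\left(\frac{1+qx\psi}{1-px\psi(1+q\psi)}-1\right)
=1+\frac{\psi(1+pq\psi)}{1-px\psi(1+q\psi)}.
\]
Multiplying by the geometric series of \eqref{e:cycle} gives \eqref{e:mgf}. $\qed$

\medskip\noindent\emph{Proof of Corollary \ref{c:limits}.}
Run rules (i) and (ii) of STA on the infinite sequence. The words $w0$ with $w$ neutral are exactly those that remove a good top item at their last letter. By Step 8 above, they are the first passage words defining $\tau$. The description of cycles now shows that their lengths $L_1,L_2,\dots$ are independent and distributed as $1+\tau_1+X\tau_2$. Here $\tau_1,\tau_2$ are copies of $\tau$, $X$ is Bernoulli with parameter $p$, and all three are independent. By \eqref{e:tau},
\begin{gather*}
\mu=\Mean L_1=\frac{2q}{1-3p},\\
s^2=\Var L_1=(1+p)\Var\tau+pq(\Mean\tau)^2=\frac{2pq(5+3p)}{(1-3p)^3}.
\end{gather*}

Let $K_n$ be the number of cycles started by the first $n$ items. Every item that does not start a cycle costs one pair test on arrival. The number of individual tests is at most the length of the cycle in progress. Hence
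\[
0\le T_n-(n-K_n)\le\max_{j\le n}L_j=o(\sqrt n)\quad\text{a.s.},
\]
where the last relation follows from $\Mean L_1^2<\infty$. The SLLN and the CLT for renewal counts (for the latter, see \cite{feller}, Section XIII.6) state that $K_n/n\to1/\mu$ almost surely and that $(K_n-n/\mu)/\sqrt n$ converges in distribution to $N(0,s^2/\mu^3)$. It remains to note that
\[
1-\frac1\mu=\frac{1+p}{2q},\qquad \frac{s^2}{\mu^3}=\frac{p(5+3p)}{4q^2}.\qquad\qed
\]

\end{document}
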